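\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\clk}{\mathit{clk}}
\newcommand{\send}{\mathit{send}}
\newcommand{\recv}{\mathit{recv}}
\newcommand{\fake}{\mathit{fake}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\go}{\mathit{go}}
\newcommand{\sleep}{\mathit{sleep}}
\newcommand{\hib}{\mathit{hibernate}}
\newcommand{\noop}{\mathbf{noop}}
\newcommand{\correct}{\mathit{correct}}
\newcommand{\faulty}{\mathit{faulty}}
\newcommand{\occ}{\overline{\mathit{occurred}}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\slack}{\mathit{slack}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{The Limits of False Memory:\\ An Exact Brain-in-a-Vat Theorem\\ for Lock-step Synchronous Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
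\titlerunning{The Limits of False Memory}
\institute{}
\maketitle

\begin{abstract}
Schl\"ogl, Schmid, and Kuznets showed that a byzantine agent in a lock-step synchronous system may be a ``brain in a vat,'' provided that all other agents can be frozen. We replace this sufficient condition with an exact one. We consider $n$ agents, at most $f\ge1$ of them fully byzantine, with reliable delivery to all agents and at most $\delta\le\infty$ consecutive unsynced rounds. For every protocol, an agent that is allowed to fail can be given a local history in a run, unnoticed by the others, iff the entries of this history can be scheduled so as to cover the messages really sent to it.

Several sharp results follow. Correct agents can be guaranteed to \emph{know} that an external event witnessed by all of them occurred iff $\delta<\infty$ and $n>2f$; the optimal worst-case delay is then $\delta+1$ synced rounds. For $\delta<\infty$, $f<n$, and the full-information protocol, we determine exactly which faults and external events an agent with a nonempty history knows of. The vat persists at the second level for every protocol and every $\delta$: it is never the case that everybody knows that everybody knows that an external event occurred. Finally, for $2\le f<n$ and $\delta<\infty$, depth-$d$ knowledge that anything has occurred first becomes attainable after $\delta+(\delta+1)^{d-1}$ rounds of a fault-free run in which every round is synced.
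\end{abstract}

\section{Introduction}\label{sec:intro}

Knowledge has been a basic tool for analyzing distributed systems since the work of Halpern and Moses~\cite{HM90,FHMV}. Byzantine agents~\cite{LSP82} pose a particular difficulty for this approach when their perceptions can be as wrong as their actions. In the framework of Kuznets et al.~\cite{KPSF19a}, an asynchronous agent can never rule out being a \textbf{brain in a vat}, i.e., a faulty agent that has imagined its entire history. Schl\"ogl, Schmid, and Kuznets~\cite{SSK} carried this result over to \textbf{lock-step synchronous systems}, where correct agents act simultaneously and each message arrives in the round in which it is sent.

We work in their model. The \textbf{agents} $\agents=\{1,\dots,n\}$, $n\ge2$, perform actions and witness events, jointly called \textbf{haps}. Time proceeds in \textbf{rounds} controlled by the environment. Correct agents act only in \textbf{synced rounds}, which we call \textbf{ticks} for short. An agent's \textbf{history} lists what it has perceived, whether real or not. The theorem of~\cite{SSK} assumes that the environment can replace all events of an agent~$i$ by arbitrary faults ($i$ is \emph{gullible}), and can make any other agent skip a round (\emph{delayable}) or turn faulty (\emph{fallible}). It states that $i$ cannot distinguish any finite run prefix from one in which the other agents stay in their initial states and no hap occurs correctly. In the absence of a bound on the number of faults, $i$ therefore cannot know
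\begin{enumerate}[(a),nosep]
\item that some given hap occurred correctly,
\item that it is correct,
\item that another agent is faulty, or
\item that another agent is correct.
\end{enumerate}

In the prefix constructed there, the clock does not tick even once. This leaves two questions open. Which false histories are possible while the rest of the system is running? And what remains of (a)--(d) if the clock cannot be stopped? We address both, for a bound $f\ge1$ on the number of faulty agents and a bound $\delta$ on the number of consecutive rounds without a tick. The case $f=n$, $\delta=\infty$ is the setting of~\cite{SSK}, whereas $\delta=0$ describes a clock that ticks in every round. Our starting observation is that, under reliable delivery, faults can add to an agent's memory but cannot keep a delivered message out of it.

\head{Related work.}
The brain-in-a-vat results of~\cite{KPSF19a,SSK} have led subsequent research to replace knowledge by belief relative to one's own correctness~\cite{MS93} and by hope~\cite{FKS21,DFK22,Fruzsa}; see~\cite{Kuznets} for a survey. For asynchronous agents, necessary conditions for hope are given in~\cite{KPSF19b}, and sufficient conditions for belief in faults and occurrences in~\cite{SS23}. For lock-step agents, \cite{SSK} exhibits a protocol and a run in which one agent hopes that another is faulty. We know of no earlier exact condition for the brain-in-a-vat scenario.

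Our basic construction combines two known run modifications: the purely imaginary actions of~\cite{SSK}, and the reproduction of an agent's messages by byzantine events (\emph{FakeEcho}) from~\cite{KPSF19b}. Learning from absent messages is familiar from synchronous systems with crashes~\cite{GM18}. Relaying everything one has heard goes back to~\cite{PSL80}, and knowledge under byzantine failures was studied early on by Michel~\cite{Michel}. The pairwise comparison of reports in Sect.~\ref{sec:detect} is in the tradition of system-level diagnosis~\cite{PMC67} and dispute control~\cite{BH06}. That timing uncertainty makes each level of nested knowledge cost additional time was observed in~\cite{HM90}.

\head{Main contributions.}
We consider environments restricted only by $f$, $\delta$, and the lock-step rules.
\begin{enumerate}[nosep]
\item For every protocol, we give a necessary and sufficient condition for implanting a history into a run prefix in which the fault bound allows the agent to fail (Theorem~\ref{thm:main}). The lock-step brain-in-a-vat theorem of~\cite{SSK} is the case of a prefix in which nobody acts.
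\item For $f<n$, freezing the other agents is essential: with finite $\delta$, the knowledge excluded in (a)--(c) first becomes attainable at history length $\delta+1$, and so does that in (d) if $2\le f\le n-2$ (Theorem~\ref{thm:intro}; only nonempty histories are considered). Knowledge of an external event witnessed by all correct agents can be guaranteed iff $\delta<\infty$ and $n>2f$ (Theorem~\ref{thm:certify}).
\item For the full-information protocol with $\delta<\infty$ and $f<n$, we give finite necessary and sufficient tests on nonempty histories for knowledge and belief about faults and occurrences of external events (Theorem~\ref{thm:explain}). For facts about other agents, and unless the history of a correct agent is contested, its knowledge reduces to its present beliefs and its beliefs at most $\delta$ entries earlier (Theorem~\ref{thm:delay}).
\item Second-order knowledge of external events fails for every $\delta$, with no agent frozen (Theorem~\ref{thm:second}, Corollary~\ref{cor:mutual}). For $2\le f<n$ and $\delta<\infty$, we find the exact time needed for depth-$d$ knowledge that something occurred, in fault-free runs consisting of ticks (Theorem~\ref{thm:depth}).
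\end{enumerate}

\head{Paper organization.}
Sect.~\ref{sec:model} fixes the model, and Sect.~\ref{sec:vat} proves the main theorem. Sect.~\ref{sec:pauses} determines when agents can leave the vat, and Sect.~\ref{sec:detect} what they then know. Sect.~\ref{sec:nested} treats nested knowledge, and Sect.~\ref{sec:concl} concludes.

\section{The Basic Model}\label{sec:model}

We describe the runs of the lock-step model of~\cite{SSK} directly. Fix $1\le f\le n$ and $\delta\in\mathbb{N}\cup\{\infty\}$.

\head{Haps and faults.}
The \textbf{actions} include $\send(j,\mu)$, for agents $j$ and messages $\mu$, and a clock action $\clk$. The \textbf{events} are the \textbf{receipts} $\recv(j,\mu)$ and the \textbf{external events}, any of which may occur at any agent. There are countably many haps and infinitely many messages. A \textbf{record} is a finite set of haps. A \textbf{history} of agent $i$ is a sequence $h=(\lambda_0,\lambda_1,\dots,\lambda_L)$ of an initial state $\lambda_0$, from a countable nonempty set $\Sigma_i$, and $|h|=L\ge0$ records. It is \textbf{nonempty} if $L\ge1$.

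There are two kinds of \textbf{byzantine events}. The event $\fake(i,e)$ makes $i$ perceive an event $e$ that did not occur. The event $\fake(i,a\mapsto a')$ makes $i$ perform the action $a$ but perceive $a'$; either may be $\noop$, which is neither performed nor perceived. We write $\fail(i)$ for $\fake(i,\noop\mapsto\noop)$. The \textbf{system events} $\go(i)$, $\sleep(i)$, and $\hib(i)$ are not perceived. Agent $i$ is \textbf{faulty} from the first round in which it gets a byzantine event, $\sleep(i)$, or $\hib(i)$, and \textbf{correct} until then.

\head{Protocols and runs.}
A \textbf{protocol} assigns to each agent $i$ and history $h$ a nonempty family $P_i(h)$ of finite sets of actions. Each such set contains $\clk$ and sends each message either to all agents or to none. A \textbf{round} gives each agent at most one system event and finitely many correct actions, correct events, and byzantine events. Correct actions and events are perceived faithfully. The following rules apply.
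\begin{enumerate}[label=(R\arabic*),leftmargin=*,nosep]
\item A round is a \textbf{tick} iff every agent gets a system event. Events $\go(i)$ occur only in ticks.
\item If $i$ has history $h$ and gets $\go(i)$, its correct actions form a member of $P_i(h)$. Without $\go(i)$, it has no correct actions.
\item The receipt $\recv(j,\mu)$ is a correct event of $i$ iff $j$ performs $\send(i,\mu)$ in the same round, correctly or through a byzantine event. No agent gets both $e$ and $\fake(i,e)$ in one round.
\item The set of haps perceived by $i$ is appended to its history if this set is nonempty or $i$ gets $\go(i)$ or $\sleep(i)$. Otherwise its history is unchanged.
\item At most $f$ agents become faulty, and every $\delta+1$ consecutive rounds include a tick.
\end{enumerate}
A \textbf{run} consists of an initial state for each agent and an infinite sequence of rounds $1,2,\dots$ obeying these rules. A \textbf{point} $w$ is defined likewise with a finite number $|w|$ of rounds. Each point extends to a run, by ticks in which all agents get $\go$. We write $w_i$ for the final history of $i$, $F(w)$ for the set of faulty agents, and $T(w)$ for the number of ticks. A round with no events or actions at all is \textbf{idle}.

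For $f=n$ and $\delta=\infty$, these are the admissible runs of the lock-step extension of~\cite{SSK}, for the environment protocol that offers every finite coherent set of events compatible with synchronous communication. Rule (R1) is its synchronous event filter, (R2) its action filter, and (R4) its update function. Rule (R3) expresses coherence and causal, reliable, synchronous communication. As in~\cite{SSK}, messages are also delivered to faulty agents. We suppress copy numbers and message identifiers, which agents do not see on receipt and which are not needed to match sends with same-round deliveries.

A record containing $\clk$ is a \textbf{tick record}. A correct agent gets $\go$ in every tick and no system event in other rounds. Hence its tick records are exactly the records it appends in ticks. Its other records are nonempty sets of events, and at most $\delta$ of them are consecutive.

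\head{Epistemics.}
The atom $\correct_i$ holds at $w$ iff $i\notin F(w)$, and $\faulty_i$ is its negation. The atom $\occ_i(o)$ holds iff $o$ is a correct action or correct event of $i$ in some round, and $\occ(o):=\bigvee_i\occ_i(o)$. We write $w\sim_i u$ iff $w_i=u_i$. The formula $K_i\varphi$ holds at $w$ iff $\varphi$ holds at all $u\sim_i w$, of any length. Belief, hope, and mutual knowledge are
\[
B_i\varphi:=K_i(\correct_i\to\varphi),\qquad
H_i\varphi:=\correct_i\to B_i\varphi,\qquad
E\varphi:=\textstyle\bigwedge_iK_i\varphi .
\]
Since $K_i\varphi$ and $B_i\varphi$ depend only on $h=w_i$, we also write $h\models K_i\varphi$ and $h\models B_i\varphi$.

\section{The Exact Brain-in-a-Vat Theorem}\label{sec:vat}

In this section, the protocol, $f$, and $\delta$ are arbitrary.

\begin{definition}\label{def:fit}
Let $w$ be a point and $i$ an agent.
\begin{enumerate}[(i),nosep]
\item $w$ \textbf{has room for} $i$ if $|w|\ge1$ and $|F(w)\cup\{i\}|\le f$.
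\item A point $u$ \textbf{agrees with $w$ outside $i$} if $|u|=|w|$ and every $j\ne i$ has the same initial state in both and, round by round, the same actions and the same correct, byzantine, and system events.
\item The \textbf{inbox} $\In^m_i(w)$ is the set of all $\recv(j,\mu)$ such that $j\ne i$ sends $\mu$ to $i$ in round $m$.
\item A history $(\lambda_0,\dots,\lambda_L)$ of $i$ \textbf{fits} $w$ if there is a \textbf{schedule} $1\le m_1<\dots<m_L\le|w|$ such that $\In^{m_k}_i(w)\subseteq\lambda_k$ for $1\le k\le L$ and $\In_i^m(w)=\varnothing$ for all other rounds $m$.
\end{enumerate}
\end{definition}

\begin{theorem}[Exact Brain-in-a-Vat Theorem]\label{thm:main}
Let $w$ have room for $i$, and let $h$ be any history of $i$. There is a point $u$ with $u_i=h$ that agrees with $w$ outside $i$ iff $h$ fits $w$. In this case, for any schedule, $u$ can be chosen so that
\begin{enumerate}[nosep]
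\item $i$ is faulty from round $1$ and appends its records according to the schedule;
\item $i$ has no correct actions, and its only correct events are those in its inboxes;
\item if $f<n$, then $u$ and $w$ have the same ticks.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h=(\lambda_0,\dots,\lambda_L)$, and suppose first that $u$ exists. What other agents send is determined by their actions and byzantine events, so $i$ has the same inboxes in $u$ and $w$. By (R3) and (R4), in each round with a nonempty inbox, $i$ appends a record containing this inbox. Thus the rounds in which $i$ appends $\lambda_1,\dots,\lambda_L$ in $u$ form a schedule.

Conversely, let $m_1<\dots<m_L$ be a schedule. Copy from $w$ everything that concerns agents $j\neq i$. Start $i$ in $\lambda_0$, and give it exactly the following in round~$m$:
\begin{itemize}[nosep]
\item the event $\fail(i)$ and the correct events $\In_i^m(w)$;
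\item $\fake(i,\send(j,\mu)\mapsto\noop)$ whenever $i$ sends $\mu$ to $j\ne i$ in round $m$ of $w$;
\item if $m=m_k$, then $\fake(i,e)$ for each event $e\in\lambda_k\setminus\In_i^m(w)$ and $\fake(i,\noop\mapsto a)$ for each action $a\in\lambda_k$;
\item $\sleep(i)$, if $m=m_k$ and either $m$ is a tick of $w$ or $\lambda_k=\varnothing$;
\item $\hib(i)$, if $m$ is a tick of $w$ outside the schedule.
\end{itemize}
We check that the result $u$ is a point. Every tick of $w$ is a tick of $u$, no $\go$ has been added, and $F(u)=F(w)\cup\{i\}$. This gives (R1) and (R5). Messages between distinct agents are sent and delivered as in $w$. Agent $i$ sends nothing to itself, and its faked events are disjoint from its correct ones. This gives (R3). By (R4), each $j\ne i$ has the same history as in $w$ after every round, so its actions obey (R2). Agent $i$ has neither $\go(i)$ nor correct actions.

In round $m_k$, agent $i$ perceives exactly $\lambda_k$, and appends it because $\lambda_k\neq\varnothing$ or $\sleep(i)$ occurs. In any other round its inbox is empty, so it perceives nothing, and it gets neither $\go(i)$ nor $\sleep(i)$. Hence $u_i=h$, and Properties 1 and 2 hold. If $f<n$, some $j\ne i$ is correct at $u$ and at $w$. This agent gets no system event outside the ticks of $w$, which proves Property~3.\qed
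\end{proof}

We write $w[i\leftarrow h]$ for a point so constructed, and say that $h$ is \textbf{implanted} into $w$. The histories and inboxes of all other agents are unchanged.

\begin{remark}
To recover the theorem of~\cite{SSK}, let $\delta=\infty$ and take any point $v$ with $|v|\ge1$. Let $w$ have the same initial states and $|v|$ rounds that are idle except for any desired events $\fail(j)$ leaving room for $i$. All inboxes are empty, so the rounds in which $i$ appended its records in $v$ form a schedule. In $w[i\leftarrow v_i]$, agent $i$ has the same history as in $v$ at all times, the others stay in their initial states, and no hap occurs correctly. Here the construction adds only faults of $i$. It is thus available in every environment that makes $i$ gullible and the others delayable and fallible.
\end{remark}

\begin{remark}\label{rem:lossy}
Suppose that (R3) is weakened so that messages to an agent may be lost from the round in which it turns faulty. The construction then works with all inboxes replaced by $\varnothing$. In this variant, \emph{every} history with $|h|\le|w|$ can be implanted into every point $w$ with room for $i$, even for $\delta=0$. We keep (R3) in what follows.
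\end{remark}

Call $\varphi$ \textbf{independent of $i$} if it has the same truth value at any two points that agree outside $i$. Examples are Boolean combinations of $\correct_j$, $\occ_j(o)$, and $K_j\psi$ for $j\ne i$.

\begin{corollary}
Let $\varphi$ be independent of $i$. Then $K_i\varphi$ holds at $w$ iff $B_i\varphi$ holds at $w$ and $\varphi$ holds at every point that has room for $i$ and that $w_i$ fits.
\end{corollary}

\begin{proof}
Suppose $K_i\varphi$. Then $B_i\varphi$ holds. For every point $v$ as described, $\varphi$ holds at $v[i\leftarrow w_i]$, hence at $v$. Conversely, let $u\sim_i w$. If $i$ is correct at $u$, use $B_i\varphi$. Otherwise $u$ has room for $i$, and $w_i$ fits $u$ by Theorem~\ref{thm:main}.\qed
\end{proof}

\section{Lock-step Agents with Bounded Pauses}\label{sec:pauses}

Our positive results use the \textbf{full-information protocol} $\FI$. Identify histories with messages through a fixed injection. On history $g$, the protocol prescribes
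\[
\Act(g):=\{\clk\}\cup\{\send(j,g)\mid j\in\agents\}.
\]
Let $\tau(g)$ be the number of tick records in $g$. For $1\le a\le\tau(g)$, let $g[a]$ be the prefix of $g$ that precedes its $a$-th tick record, and let $g[\tau(g)+1]:=g$. Thus $\tau(g[a])=a-1$. If $k$ is correct at $w$, it broadcasts $w_k[a]$ in the $a$-th tick and sends nothing else. We call this message its $a$-th \textbf{report}.

The first result locates the history length at which (a)--(d) cease to hold.

\begin{theorem}\label{thm:intro}
\begin{enumerate}[nosep]
\item For every protocol, if $1\le|w_i|\le\delta$ and $j\ne i$, then at $w$ agent $i$ knows none of $\occ(o)$, $\correct_i$, and $\faulty_j$. If $f\ge2$, it does not know $\correct_j$ either.
\item Let $\delta<\infty$ and $f<n$. Let $F$ be a set of $f$ agents and $i\notin F$. Under $\FI$, there is a point $w$ with $|w_i|=\delta+1$ at which $i$ knows $\faulty_j$ for all $j\in F$, $\correct_j$ for all $j\notin F$, and $\occ(o)$ for all haps $o$ in $w_i$.
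\end{enumerate}
\end{theorem}

\begin{proof}
1. Implant $w_i$ into a point consisting of $|w_i|$ idle rounds. For the last claim, add $\fail(j)$ first.

2. Let $w$ consist of $\delta+1$ ticks in which the agents in $F$ hibernate, the others get $\go$, and no byzantine events occur. Any $u\sim_i w$ has at least $\delta+1$ rounds, hence a tick. In this tick, each agent correct at $u$ sends a message that $i$ records. Since $w_i$ contains no receipt from $F$, we get $F\subseteq F(u)$, and equality follows from (R5). In particular, $i$ is correct at $u$, so everything it recorded occurred correctly.\qed
\end{proof}

In this example the faulty agents give themselves away. To obtain knowledge however they behave, we use the fact that reports carry their own number.

\begin{lemma}\label{lem:anchor}
Let $\delta<\infty$ and let the protocol be $\FI$. Suppose that $w\sim_i u$, that $i$ is correct at $w$, and that $k$ is correct at both $w$ and $u$. Then $T(u)\ge T(w)-\delta$, and the reports of $k$ at $u$ are its first $T(u)$ reports at $w$.
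\end{lemma}

\begin{proof}
The $a$-th report of $k$ at $u$ has $a-1$ tick records, and its receipt lies in the record that $i$ appends in the $a$-th tick of $u$. Since $i$ and $k$ are correct at $w$, the only such receipt from $k$ in $w_i=u_i$ is that of the $a$-th report of $k$ at $w$, in the $a$-th tick record. So the two reports coincide, and $i$ appends its $a$-th tick record in the $a$-th tick of $u$. The remaining $T(w)-T(u)$ tick records are appended in the final tick-free stretch of $u$, which has at most $\delta$ rounds.\qed
\end{proof}

\begin{definition}
A protocol \textbf{certifies} an external event $e$ if the following holds in every run with infinitely many ticks. If, in some round $m$, the event $e$ occurs correctly at all agents that never fail, then each of them eventually knows $\occ(e)$. The protocol has \textbf{delay} at most $D$ if they know it as soon as round $m$ and $D$ further ticks are complete.
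\end{definition}

\begin{theorem}\label{thm:certify}
Some protocol certifies $e$ iff $\delta<\infty$ and $n>2f$. In this case the optimal delay is $\delta+1$, and $\FI$ attains it.
\end{theorem}

\begin{proof}
Let $\delta<\infty$ and $n>2f$, and consider such a run of $\FI$. Let the first tick after round $m$ be the $s$-th one. Take a prefix $w$ with $T(w)\ge s+\delta$, an agent $i$ that never fails, and $u\sim_i w$. Since $n>2f$, some agent $k$ that never fails in the run is correct at $u$. By Lemma~\ref{lem:anchor}, $T(u)\ge s$ and $k$ has the same $s$-th report at $u$ as at $w$. This report has a record containing $e$. So $e$ occurred correctly at $u$, and the delay is at most $\delta+1$.

For the lower bounds, take any protocol. Consider a fault-free run consisting of ticks in which $e$ occurs at all agents in round~1. If $\delta=\infty$, nobody ever knows $\occ(e)$, by Theorem~\ref{thm:intro}. If $\delta<\infty$, let $w$ be the prefix of length $1+\delta$. Let $v$ consist of the first round of $w$, with $e$ deleted, followed by $\delta$ idle rounds. This is a point because the actions allowed in round~1 depend only on initial states. The history $w_i$ fits $v$, and $\occ(e)$ fails at $v[i\leftarrow w_i]$. So the delay exceeds~$\delta$.

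If $n\le2f$, we use the usual partition argument. Fix a set $C$ of $f$ agents, and take a run in which all agents get $\go$ in every round. In round 1, let $e$ occur at the members of $C$, and give $\fail(j)$ to the at most $f$ other agents $j$. There are no further external or byzantine events. Deleting these $\fail$ events and replacing $e$ by $\fake(k,e)$ for $k\in C$ yields a run with the same histories in which $e$ never occurs correctly. So no member of $C$ ever knows $\occ(e)$.\qed
\end{proof}

\section{Fault Detection: Knowledge versus Belief}\label{sec:detect}

The \textbf{status} of a point $w$ is the pair $(F(w),O(w))$, where $O(w)$ is the set of all $(j,e)$ such that the external event $e$ occurred correctly at $j$. A \textbf{status formula} is built by $\land$ and $\lor$ from $\correct_j$, $\faulty_j$, and $\occ_j(e)$ with $e$ external. Its truth depends only on the status $(F,O)$ and is preserved when $O$ grows.

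Under $\FI$, agent $i$ evaluates such formulas by looking for large sets of mutually consistent reports. A history $g$ is \textbf{well-formed} if the actions in its $a$-th tick record are exactly $\Act(g[a])$, its other records are nonempty sets of events, and at most $\delta$ of those are consecutive. For $\tau(x)\le\tau(y)+1$, we say that the history $x$ \textbf{quotes $l$ as saying} $y$ if its $a$-th tick record contains $\recv(l,y[a])$ for $1\le a\le\tau(x)$, and $x$ contains no further receipts from $l$ in any record.

\begin{definition}\label{def:explain}
A \textbf{testimony of level} $s\ge1$ is a family $(g_k)_{k\in Q}$, with $Q\subseteq\agents$ and $|Q|\ge n-f$, in which each $g_k$ is a well-formed history of $k$ with $\tau(g_k)=s-1$ that quotes each $l\in Q$ as saying $g_l$. In a testimony of level $0$, again $|Q|\ge n-f$, and each $g_k$ is just an initial state.

For a history $h=(\lambda_0,\dots,\lambda_L)$ of $i$, a testimony of level $s$ is
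\begin{itemize}[nosep]
\item a \textbf{waking explanation} of $h$ if $i\in Q$, the history $h$ is well-formed with $\tau(h)=s$ and quotes each $l\in Q$ as saying $g_l$, and $g_i=h[s]$ (for $s=0$, $g_i=(\lambda_0)$);
\item a \textbf{dreaming explanation} of $h$ if $i\notin Q$ and there are $0=p_0<p_1<\dots<p_s\le L$ with $L-p_s\le\delta$ such that, for $1\le a\le s$ and $l\in Q$,
\[
p_a-p_{a-1}\le\delta+1\qquad\text{and}\qquad\recv(l,g_l[a])\in\lambda_{p_a}.
\]
\end{itemize}
Put $G_k:=g_k$ for $k\in Q$, except that $G_i:=h$ in a waking explanation. The \textbf{status} of the explanation is $(\agents\setminus Q,O)$, where $O$ consists of all $(k,e)$ such that $k\in Q$ and a record of $G_k$ contains the external event $e$.
\end{definition}

\begin{lemma}\label{lem:explain}
Let $\delta<\infty$ and $f<n$, let the protocol be $\FI$, and let $h$ be a nonempty history of $i$.
\begin{enumerate}[nosep]
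\item If $u_i=h$, then $h$ has an explanation with status $(F(u),O)$ for some $O\subseteq O(u)$. It is waking iff $i$ is correct at $u$.
\item The status of each explanation of $h$ is the status of a point $u$ with $u_i=h$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $Q=\agents\setminus F(u)$ and $s=T(u)$. For $k\in Q$, let $g_k$ be the $s$-th report of $k$, or its initial state if $s=0$. Correct agents have well-formed histories and record exactly the messages sent to them. So this is a testimony, and it is a waking explanation if $i\in Q$. Suppose $i\notin Q$. As $Q\ne\varnothing$, agent $i$ appends a record in the $a$-th tick, and this record contains $\recv(l,g_l[a])$ for all $l\in Q$. Let $p_a$ be its index. The bounds on $p_a-p_{a-1}$ and $L-p_s$ follow from (R5). In both cases, the external events in $G_k$ occurred correctly because $k$ is correct.

2. We construct a point $v$ with $s(\delta+1)+\delta$ rounds, whose ticks are the multiples of $\delta+1$. There is thus a gap of $\delta$ rounds before the first tick and after each tick. For either kind of explanation, $|v|\ge|h|\ge1$.

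Agents outside $Q$ get $\fail$ in round 1 and hibernate in all ticks. Each $k\in Q$ starts in the initial state of $G_k$ and gets $\go$ in all ticks. Assign the $a$-th tick record of $G_k$ to the $a$-th tick. Assign the other records, in order, to distinct rounds of the corresponding gaps; this is possible because $G_k$ is well-formed. In the round to which a record is assigned, let its external events occur correctly at $k$. For each $\recv(j,\mu)$ in it with $j\notin Q$, give $j$ the event $\fake(j,\send(k,\mu)\mapsto\noop)$ in that round. There are no other external or byzantine events. Correct actions and receipts are determined by (R2) and (R3). Then $v$ is a point with the required status.

We claim that, until the $s$-th tick begins, the history of each $k\in Q$ consists of the records of $G_k$ assigned so far. We also claim that this holds up to the end of $v$ for $k=i$ in a waking explanation. The proof is by induction on rounds. External events and receipts from outside $Q$ are as required by construction. Outside ticks, members of $Q$ are silent, and the corresponding records contain no actions and no receipts from $Q$. Such a record is nonempty, so it is appended; if no record is assigned, nothing is perceived. In the $a$-th tick, each $l\in Q$ has history $g_l[a]$ by the induction hypothesis and performs $\Act(g_l[a])$. If $G_k$ has an $a$-th tick record, then well-formedness and the quoting conditions say that its actions and its receipts from $Q$ are exactly those produced. This proves the claim.

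For a waking explanation, take $u=v$. For a dreaming explanation, byzantine messages go only to members of $Q$. So the inbox of $i$ is $\{\recv(l,g_l[a])\mid l\in Q\}$ in the $a$-th tick and empty in all other rounds. Schedule $\lambda_{p_a}$ in the $a$-th tick and the remaining records in the gaps, which are long enough by Definition~\ref{def:explain}. Thus $h$ fits $v$. Since $i\in F(v)$, Theorem~\ref{thm:main} yields $u=v[i\leftarrow h]$, which has the same status as $v$.\qed
\end{proof}

\begin{theorem}\label{thm:explain}
Let $\delta<\infty$ and $f<n$, let the protocol be $\FI$, and let $h=w_i$ be nonempty. For every status formula $\varphi$,
\begin{enumerate}[nosep]
\item $h\models B_i\varphi$ iff $\varphi$ holds in the status of every waking explanation of $h$;
\item $h\models K_i\varphi$ iff $\varphi$ holds in the status of every waking and every dreaming explanation of $h$.
\end{enumerate}
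\end{theorem}

\begin{proof}
Both ``only if'' directions follow from Lemma~\ref{lem:explain}.2. Both ``if'' directions follow from Lemma~\ref{lem:explain}.1, as $\varphi$ is preserved when $O$ grows.\qed
\end{proof}

These tests are finite: for $s\ge1$ each $g_l$ is a message received in $h$, and for $s=0$ only $Q$ matters. Hope coincides with belief for correct agents, so the theorem also determines exactly when $H_i\faulty_j$ holds for such histories.

We next compare the two modalities directly. For a history $h$ of a correct agent, let $h^-$ be the shortest prefix that omits at most $\delta$ records and either ends in a tick record or has no records. It exists by (R5). Let $\slack$ be the formula saying that fewer than $f$ agents are faulty.

Call a history $h$ of $i$ \textbf{uncontested} if the following holds for each receipt $\recv(l,\mu)$ in it with $l\ne i$. The receipt lies in a tick record, say the $a$-th; it is the only receipt from $l$ in this record; and $\mu$ is a history with $\tau(\mu)=a-1$ that quotes $i$ as saying $h$. Faulty agents may thus stay silent, or lie about their own observations and about third parties, but may not misquote $i$ or send it mistimed or multiple messages.

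\begin{theorem}\label{thm:delay}
Let $i$ be correct at $w$, let $h=w_i$, and let $\varphi$ be a status formula without atoms indexed by $i$. For every protocol, $f$, and $\delta$,
\[
h\models K_i\varphi\quad\Longrightarrow\quad h\models B_i\varphi\ \text{ and }\ h^-\models B_i(\slack\to\varphi).
\]
The converse holds under $\FI$ if $\delta<\infty$, $f<n$, and $h$ is nonempty and uncontested.
\end{theorem}

\begin{proof}
Suppose $h\models K_i\varphi$. Only the claim about $h^-$ needs proof, and only if $\ell:=|h|-|h^-|\ge1$. Let $v_i=h^-$, $i\notin F(v)$, and $|F(v)|<f$. Cut $v$ after the tick in which $i$ appended its last record, or at the beginning if it has none. Then add $\ell\le\delta$ rounds containing only the events $\fail(j)$ for $j\in F(v)$. The resulting point $v'$ has room for $i$. The history $h$ fits $v'$, with its last $\ell$ records in the new rounds. So $\varphi$ holds at $v'[i\leftarrow h]$ and, being independent of $i$, at $v'$. Since $F(v')=F(v)$ and $O(v')\subseteq O(v)$, it holds at $v$.

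For the converse, by Theorem~\ref{thm:explain} it suffices to consider a dreaming explanation $(g_k)_{k\in Q}$ of $h$, of level $s$. As $Q\ne\varnothing$ and $h$ is uncontested, $\lambda_{p_a}$ is the $a$-th tick record of $h$. At most $\delta$ records follow position $p_s$, so $c:=\tau(h^-)\le s$. Put $Q':=Q\cup\{i\}$.

If $c=0$, then $h^-$ has no records and $\delta\ge|h|\ge1$. Let $v$ start $i$ in the initial state of $h$ and have a single round, containing only $\fail(j)$ for $j\notin Q'$.

If $c\ge1$, the histories $g_k[c]$ for $k\in Q$, together with $h[c]$ for $i$, form a waking explanation of $h^-$. Indeed, well-formedness and the quotations within $Q$ are inherited by prefixes. Each $g_k[c]$ is received in $h$, so it quotes $i$ as saying $h[c]$. The history $h^-$ contains $\recv(l,g_l[a])$ in its $a$-th tick record for $l\in Q$ and $a\le c$, and no other receipts from $l$, because $h$ is uncontested. Its receipts from $i$ are as required because $i$ is correct at $w$. These quotations pass to its prefix $h[c]$. Let $v$ be the point provided by Lemma~\ref{lem:explain}.2.

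In both cases $v_i=h^-$, and $F(v)=\agents\setminus Q'$ excludes $i$ and has fewer than $f$ members. So $\varphi$ holds at $v$. Apart from $i$, the dreaming explanation has the same faulty agents as $v$ and at least the same external events. Hence its status satisfies $\varphi$.\qed
\end{proof}

\begin{remark}
For $\delta=0$ we have $h^-=h$, so under the hypotheses of the converse, $K_i\varphi$ and $B_i\varphi$ coincide. This can fail for contested histories. Take two ticks whose only fault is that, in the first, $j\neq i$ imagines an additional message $\mu$ from $i$. The second report of $j$ misquotes $i$, whence $B_i\faulty_j$. But $i$ has the same history if the only fault is $\fake(i,\send(j,\mu)\mapsto\noop)$. So $K_i\faulty_j$ fails.
\end{remark}

\section{Nested Knowledge}\label{sec:nested}

A running clock may let an agent rule out its own vat. An implant in another agent, however, is invisible to it. This gives a version of (a)--(d) in which no agent needs to be delayed.

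\begin{theorem}\label{thm:second}
Let the protocol, $f$, and $\delta$ be arbitrary. Let $w$ have room for $i$, let $j,k\ne i$, and let $e$ be an external event. Then $K_jK_i\varphi$ fails at $w$ if $\varphi$ is $\occ(e)$, $\correct_i$, or $\faulty_k$. If $f\ge2$, it also fails for $\varphi=\correct_k$.
\end{theorem}

\begin{proof}
Let $v$ be any point with $|v|=|w|$ that has room for $i$. Let $h$ have $|w|$ records, the $m$-th being $\In_i^m(w)\cup\In_i^m(v)$. Then $h$ fits both points, and
\begin{equation}\label{eq:chain}
w\ \sim_j\ w[i\leftarrow h]\ \sim_i\ v[i\leftarrow h]\ \sim_j\ v .
\end{equation}
Choose $v$ fault-free, consisting of ticks, and without external events. Then the first three formulas fail at $v[i\leftarrow h]$. For the fourth, add $\fail(k)$ to $v$.\qed
\end{proof}

\begin{corollary}\label{cor:mutual}
For every protocol, $f$, and $\delta$, the formula $EE\,\occ(e)$ is false at all points for every external event $e$. Moreover, if $|w|\ge1$ and $E^6\varphi$ holds at $w$, then $\varphi$ holds at all points of length $|w|$.
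\end{corollary}

\begin{proof}
Every point of positive length has room for some agent: a faulty one if there is one, and any agent otherwise. At length $0$, nothing has occurred. This gives the first claim. By~\eqref{eq:chain}, all points of a given positive length are within three steps of one fixed fault-free point, hence within six steps of each other.\qed
\end{proof}

Facts that are bound to become true, such as the occurrence of $\clk$, can still be known to any depth. With finite $\delta$, this takes time exponential in the depth, unless $\delta=0$.

\begin{theorem}\label{thm:depth}
Let $2\le f<n$, $\delta<\infty$, and $d\ge1$. Let $i_1,\dots,i_d$ be agents with $i_m\ne i_{m+1}$ for $m<d$. Let $w$ be a fault-free point with $L$ rounds, all of them ticks.
\begin{enumerate}[nosep]
\item If $L<\delta+(\delta+1)^{d-1}$, then $K_{i_1}\cdots K_{i_d}\occ(o)$ fails at $w$, for every protocol and every hap $o$.
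\item If $L\ge\delta+(\delta+1)^{d-1}$ and the protocol is $\FI$, then $K_{i_1}\cdots K_{i_d}\occ(\clk)$ holds at $w$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. If $\delta=0$, then $L=0$ and nothing has occurred at $w$. Let $\delta\ge1$, and put
\[
t_1:=\max\{L-\delta,0\},\qquad t_m:=\lfloor t_{m-1}/(\delta+1)\rfloor\quad(2\le m\le d).
\]
Then $t_d=\lfloor t_1/(\delta+1)^{d-1}\rfloor=0$. We define fault-free points $y^m$ of positive length with $t_m$ ticks, and histories $h^m$ of $i_m$.

Let $y^1$ consist of the first $t_1$ rounds of $w$ followed by $\delta$ idle rounds. The history $h^1:=w_{i_1}$ fits $y^1$. For $m\ge2$, let $y^m$ have $t_m(\delta+1)+\delta\ge t_{m-1}$ rounds, of which the multiples of $\delta+1$ are ticks and the rest are idle. Let $h^m$ have $t_{m-1}$ identical records, each the union of all inboxes of $i_m$ in $y^{m-1}$ and $y^m$. At a fault-free point, inboxes are empty outside ticks. So $h^m$ fits $y^{m-1}$, with the ticks as schedule. It also fits $y^m$, with any $t_{m-1}$ rounds that include all $t_m$ ticks.

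As $f\ge2$ and an implant preserves the inboxes and histories of other agents, we can form
\[
x^m:=y^m[i_m\leftarrow h^m][i_{m+1}\leftarrow h^{m+1}]\quad(m<d),\qquad x^d:=y^d[i_d\leftarrow h^d].
\]
Then $w\sim_{i_1}x^1\sim_{i_2}\dots\sim_{i_d}x^d$. All rounds of $y^d$ are idle, so no hap occurs correctly at $x^d$.

2. Take any chain $w\sim_{i_1}x^1\sim_{i_2}\dots\sim_{i_d}x^d$. Since $f<n$, some agent is correct at $x^1$, and it is also correct at $w$. Lemma~\ref{lem:anchor} gives $T(x^1)\ge L-\delta\ge(\delta+1)^{d-1}$. At any point $x$, every agent $j$ receives a report from a correct agent in each tick. Together with (R5), this gives
\[
T(x)\le|x_j|\le|x|\le(\delta+1)T(x)+\delta .
\]
Hence $x\sim_j x'$ implies $T(x)\le(\delta+1)T(x')+\delta$, that is, $T(x')\ge\lfloor T(x)/(\delta+1)\rfloor$. It follows that $T(x^d)\ge1$, so a correct agent has performed $\clk$ at $x^d$.\qed
\end{proof}

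\section{Conclusions}\label{sec:concl}

In a lock-step system with reliable delivery, the false histories available to an agent that is allowed to fail are exactly those that fit the messages really sent to it. This contains the brain-in-a-vat theorem of~\cite{SSK} and shows what it depends on. Synchronized actions alone do not yield knowledge of events, but bounded pauses and a correct majority do. Second-order mutual knowledge of external events remains impossible in every case.

The positive results rely on delivery to faulty agents, which is part of the model of~\cite{SSK}; Remark~\ref{rem:lossy} describes what happens without it. We have not determined the analogue of Theorem~\ref{thm:depth} for $f=1$, or whether the delay in Theorem~\ref{thm:certify} can be achieved with messages of constant size.

\end{document}
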